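# A Short Algebraic Proof of the Necessary Separation Criterion for Labeled DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled directed acyclic graphs (LDAGs) describe Bayesian networks whose edges can be switched off by context. Their constraint-based learning rests on a theorem of Hyttinen, Pensar, Kontinen and Corander: a d-connection in the DAG of a single full context prevents the corresponding independence from being implied. We give a short, self-contained proof of this theorem for arbitrary numbers of categories. The proof shows that all nodes of a d-connecting path have their parameters in the same irreducible factor of a certain probability, whereas independence would separate the two ends of the path. No dependent distribution has to be constructed.

**Keywords:** directed graphical models; context-specific independence; labeled DAGs; d-separation; faithfulness.

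## 1. Introduction

A graphical model is useful for structure learning when its graph says which independencies hold and which can be expected to fail. For ordinary Bayesian networks, d-separation answers both questions (Geiger et al., 1990). The second question becomes harder under context-specific independence (Boutilier et al., 1996), where a parent may influence its child only for certain values of the other parents.

The LDAGs of Pensar et al. (2015) record such values as labels on the edges. Hyttinen et al. (2018, Theorem 1) gave a necessary condition for an LDAG to imply an independence, and based their faithfulness assumption and orientation rules on it. Their argument builds a dependent distribution along a shortest d-connecting path. Such a construction is delicate, because it must also respect the labels of edges that join nodes of the path without belonging to it.

In this paper, we replace the construction by one lemma about a single edge. The resulting proof applies to any d-connecting path as it stands. It involves no calculation at colliders and no reduction to binary variables. Beyond the definitions, it uses only textbook properties of polynomials.

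Section 2 fixes the notation and Section 3 states the theorem. Section 4 introduces the lemma. We compare with earlier proofs in Section 5 and conclude in Section 6. Complete proofs are in Appendix A.

## 2. Labeled DAGs and Their Parameters

An LDAG $G=(\mathcal V,\mathcal E,\mathcal L)$ is a finite DAG $(\mathcal V,\mathcal E)$ with a label on each edge. Each node is a random variable with finitely many values, at least two. By a *context* we mean an assignment $v$ to all nodes, and $v[S]$ is its restriction to $S$. A *row* of a node $W$ is an assignment to its parents $pa(W)$.

The label on $U\to W$ is a possibly empty set of assignments to $pa(W)\setminus\{U\}$. For each $l$ in the label, the rows $(l,u)$, with $u$ ranging over the values of $U$, must carry the same distribution in the conditional probability table (CPT) $\theta_W$ of $W$. The transitive closure of these requirements divides the rows into *parts*. A parametrization chooses one distribution for each part of each node, and generates

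$$P(\mathcal V=w)=\prod_{W\in\mathcal V}\theta_W\big(w[W]\mid w[pa(W)]\big).\tag{1}$$

An independence is *implied* by $G$ if it holds under every parametrization.

The *context-specific DAG* $G_v$ is obtained by deleting each edge $U\to W$ whose label contains $v[pa(W)\setminus\{U\}]$. A path in $G_v$ is *d-connecting* given a set if each of its colliders has a descendant in $G_v$ (possibly itself) in the set, and none of its other nodes is in the set.

As in Hyttinen et al. (2018), LDAGs are assumed to be *maximal*: if the rows $(l,u)$ lie in one part for all values $u$ of $U$, then $l$ is in the label on $U\to W$. This gives the only property of labels that we use.

> **(M)** If $U\to W$ is in $G_v$, there is a context $w$, differing from $v$ only at $U$, such that the rows $v[pa(W)]$ and $w[pa(W)]$ lie in different parts.

Their other standing assumption, regularity, is not needed.

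For example, take binary nodes with edges $X\to Q\to Y$ and $X\to Y$. Put the label $Q=0$ on $X\to Y$ and the label $X=1$ on $Q\to Y$. This LDAG is maximal, and Table 1 shows the CPT of $Y$. In the all-zero context, $G_v$ is the chain $X\to Q\to Y$.

| $XQ$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $P(Y=0\mid X,Q)$ | $p$ | $q$ | $p$ | $p$ |

Table 1: A CPT with the two parts $\{00,10,11\}$ and $\{01\}$.

## 3. The Necessary Separation Criterion

Let $X,Y$ be distinct nodes, and let $S,C$ be disjoint sets of other nodes.

**Theorem 1 (Hyttinen et al., 2018)** *Let $G$ be a maximal LDAG and $v$ a context. If $X$ and $Y$ are d-connected given $S\cup C$ in $G_v$, then $G$ does not imply $X\perp\!\!\!\perp Y\mid S=v[S],\,C$.*

Appendix A derives the theorem from Lemma 3 below.

Following Hyttinen et al. (2018), a distribution is *LDAG-faithful* if it has $X\not\perp\!\!\!\perp Y\mid S=v[S],C$ for all $X,Y,S,C,v$ that satisfy the hypothesis of Theorem 1. They observed no violations when sampling parameters at random. The standard argument of Meek (1995) explains why.

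**Corollary 2** *Lebesgue almost every parametrization of a maximal LDAG is LDAG-faithful. In particular, the dependence in Theorem 1 occurs in a strictly positive distribution.*

## 4. Factors of the Probability of Evidence

The *parameters of $W$* are the probabilities, in each part, of all values of $W$ but the last. We regard them as indeterminates, the last probability being one minus the sum of the others. Each CPT entry is then a polynomial of degree exactly one in the parameters of its part. By (1), the probability of any event is a polynomial whose total degree in the parameters of any one node is at most one.

We use three standard facts about real polynomials.

1. Polynomials that agree on a nonempty open set are equal.
2. The total degree in any chosen set of indeterminates adds when nonzero polynomials are multiplied. In particular, a divisor of a nonzero polynomial involves only indeterminates that the polynomial itself involves.
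3. Every nonconstant polynomial is a product of irreducible polynomials, and an irreducible divisor of a product divides one of the multiplicands.

To *freeze* a node at a value is to substitute the point mass at that value for every row of its CPT. This respects all labels. For a polynomial $A$, a node $W$ and a context $w$, let $A^w_W$ be the result of freezing every proper ancestor of $W$ in $G$ at its value in $w$.

**Definition 2 (Owner)** *Fix a context $v$ and a nonempty set $Z$ of nodes. Write $F=P(Z=v[Z])$ as a product of irreducible polynomials, called its factors. A factor $A$ owns a node $W$ if $A^v_W$ involves a parameter of $W$.*

For example, take the LDAG of Table 1 with the all-zero context, and put $a=P(X=0)$, $b=P(Q=0\mid X=0)$ and $c=P(Q=0\mid X=1)$. For $Z=\{Y\}$, the single factor $F=p+(q-p)a(1-b)$ owns all three nodes. For $Z=\{Q,Y\}$, we get $F=(ab+(1-a)c)\cdot p$. The first factor owns $X$ and $Q$, and the second owns $Y$. In both cases, ownership passes from a child to its unobserved parent in $G_v$. This is true in general.

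**Lemma 3 (Ownership)** *In the setting of Definition 2:*

*(a) No node has two owners.*

*(b) Every node of $Z$ has an owner.*

*(c) If $U\to W$ is in $G_v$ and $U\notin Z$, then an owner of $W$ also owns $U$.*

## 5. Related Work

For unlabeled DAGs, Theorem 1 is the completeness of d-separation (Geiger et al., 1990; Meek, 1995). The classical proofs extract a singly connected subgraph, build a dependent binary distribution on it, and extend that distribution to the remaining nodes and values. The middle step takes care even without labels; see Boeken et al. (2026, footnote 5) on the use of weak transitivity. With labels, one also loses the freedom to ignore the edges outside the subgraph.

The only earlier argument for LDAGs that we know is that of Hyttinen et al. (2018, Appendix A). It takes a shortest path, freezes the other nodes, makes the sources uniform, copies values along directed edges, and gives the colliders special CPTs. The dependence is computed for a binary example with one collider, and the general verification is left to the reader. That verification needs a further idea, since copying can violate the labels. In Table 1, the only path from $X$ to $Y$ in the all-zero context is $X\to Q\to Y$, and setting $Y=Q$ would require both $p=1$ and $p=0$. Indeed, once $Q$ copies $X$, every admissible CPT makes $Y$ independent of $X$. This instance is easily treated by hand, but a general construction must handle all such chords at once. Our proof keeps their device of freezing nodes and applies it to one edge at a time, so chords never have to be examined.

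Several other ingredients are familiar. Meek (1995) treats independence as a polynomial identity in the parameters, and Darwiche (2003) develops the multilinear view of the probability of evidence. The last step of our proof is a form of the commutator test for variable-disjoint factors of Shpilka and Volkovich (2010); see also Volkovich (2014, Lemma 2.9). The two auxiliary children in the proof are the virtual evidence nodes of Pearl (1988). Reading d-connection as connectivity among ancestors, after the edges out of observed nodes are removed, appears in Darwiche (2009). Our contribution is Lemma 3 and its use to prove Theorem 1.

## 6. Conclusion

The necessary separation criterion for LDAGs follows from one local fact: an irreducible factor that owns a node also owns its unobserved parents in the context-specific DAG. This treats chains, forks, colliders and descendants of colliders alike, for any numbers of categories. The proof exhibits no particular dependent distribution, but by Corollary 2 almost every parametrization is one.

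## Appendix A. Proofs

**Proof of Lemma 3** (a) The degree of $F$ in the parameters of a node is at most one, so at most one factor involves them.

For the other two claims, let $W$ be a node and $w$ a context that agrees with $v$ on $Z$. The polynomial $F^w_W$ is nonzero, since freezing all remaining nodes at $w$ turns it into $1$. The parents of $W$ are frozen in $F^w_W$, so the only row of $W$ that it uses is $w[pa(W)]$. Moreover, $F^w_W$ is the product of the $A^w_W$ over the factors $A$. Hence, for each factor $A$,

$$\text{every parameter of } W \text{ in } A^w_W \text{ belongs to the part of the row } w[pa(W)].\tag{2}$$

(b) If $W\in Z$, then $F^v_W$ is a nonzero multiple of $\theta_W(v[W]\mid v[pa(W)])$. It therefore involves a parameter of $W$, and so does some $A^v_W$.

(c) Let $A$ own $W$, and take $w$ from (M). Since $U\notin Z$, statement (2) holds for both $v$ and $w$, with two different parts. The polynomial $A^v_W$ involves a parameter of $W$, which is thus absent from $A^w_W$. So $A^v_W\ne A^w_W$. Both polynomials are obtained from $A^v_U$, by substitutions that differ only at the parameters of $U$. Hence $A^v_U$ involves a parameter of $U$. ■

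**Proof of Theorem 1** Add binary leaves $X',Y'$ with unlabeled edges $X\to X'$ and $Y\to Y'$. This preserves maximality and the distribution of the old nodes. Put $v[X']=v[Y']=0$, and apply Lemma 3 with $Z=S\cup C\cup\{X',Y'\}$. Extend the d-connecting path to a path

$$X'\leftarrow X\ \cdots\ Y\to Y'.$$

From each node of this path there is a directed path in $G_v$ to $Z$, possibly of length zero: follow the arrows to $X'$, to $Y'$ or to a collider, and from a collider continue to $S\cup C$. Stop at the first node in $Z$. That node has an owner by (b), and (c) carries the owner back to the starting node. Thus every node of the extended path has an owner, which is unique by (a).

No edge of the extended path has its tail in $Z$, so by (c) the two ends of each edge have the same owner. Consequently one factor $A$ of $F$ owns both $X'$ and $Y'$. In particular, it involves parameters of both.

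Let $e$ be the event that $S=v[S]$ and $C=v[C]$, and suppose that the independence is implied. Then every parametrization satisfies

$$P(X=x,Y=y,e)\,P(e)=P(X=x,e)\,P(Y=y,e)\quad\text{for all }x,y.\tag{3}$$

Multiplying by $\theta_{X'}(0\mid x)\,\theta_{Y'}(0\mid y)$ and summing over $x,y$ gives

$$F\cdot P(e)=P(X'=0,e)\cdot P(Y'=0,e).$$

The parameter space has nonempty interior, so this is an identity of polynomials. The two polynomials on the right are nonzero, as freezing all nodes at $v$ turns them into $1$. Being irreducible, $A$ divides one of them. But the first involves no parameter of the leaf $Y'$, and the second no parameter of the leaf $X'$. This is a contradiction. ■

**Proof of Corollary 2** For each of the finitely many $X,Y,S,C,v$ that satisfy the hypothesis of Theorem 1, the preceding proof shows that some equation in (3) is not a polynomial identity. The zero set of a nonzero real polynomial has Lebesgue measure zero (Okamoto, 1973). So does a finite union of such sets, and so does the set of parametrizations with a zero CPT entry. ■
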